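# A Universal Differential Ghost for Invariant Proofs with Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs in differential dynamic logic (dL) use two kinds of ghost state. Discrete ghosts record past values, and the nominal terms of the proof language Kaisar supply them automatically. Differential ghosts follow new differential equations, which the proof author must invent. We show that this invention is avoidable in *invariant proofs*: proofs by differential ghosts, cuts, induction and weakening with arithmetic annotations.

Consider a polynomial ODE of degree at most $d$ with a locally closed semialgebraic domain. Every safety property with an invariant proof has one whose only differential ghost is $y'=(1+|x|^2)^d\,y$, provided that invariants may use nominals, division and square roots, as they may in Kaisar. If the domain is also bounded and the ODE has a clock, no differential ghost is needed. Both results follow from a geometric characterization of the provable properties, which also exhibits a valid invariant that has no invariant proof. The square roots are essential. With polynomial or rational terms, the total number of scalar ghosts gives a strict infinite hierarchy, even with unlimited nominals.

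## 1 Introduction

A safety proof for a cyber-physical system often mentions quantities that its model does not contain. Some are historical, such as the velocity at the last control decision. Others evolve continuously, such as an exponential factor that cancels the decay of a safety margin. In dL [11] the former are discrete ghosts and the latter are differential ghosts.

Bohrer and Platzer [3] designed Kaisar to relieve the author of the first kind. The author names a state $\mathit{init}$ and writes $\mathit{init}(\theta)$, and the language maintains the required ghost state. The second kind remains manual. Their parachute proof introduces a differential ghost tailored to the drag equation and to the bound being proved. Such ghosts cannot simply be dropped, because they increase deductive power [10]. The systematic constructions of Platzer and Tan [13] likewise derive their ghosts from the invariant at hand.

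We ask whether a proof language can supply the differential ghosts too, before it sees the property. For invariant proofs about polynomial ODEs, the answer depends on the term language.

Kaisar's terms include division and rational powers. With these terms, and for locally closed domains, one ghost replaces all others (Theorem 6.2). It depends only on the list of variables and on a bound for the degree of the ODE. The condition on the domain covers all closed domains, all open domains and all conjunctions of polynomial constraints. When the domain is also bounded and the ODE has a clock, nominals alone suffice.

We obtain this by determining what ghosts can prove. A property has an invariant proof exactly when it has a semialgebraic invariant that is *ungrazed*. Roughly, a run may touch the excluded part of the domain only where an algebraic equation tells the two apart. The condition is a real restriction: a valid invariant of a planar linear ODE fails it (Proposition 6.4).

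Without fractional powers the answer is negative. Proving that $m$ exponentials stay positive takes exactly $m$ scalar ghosts in total, whatever historical reference is used (Theorem 6.6). This contrasts with algebraic invariants, for which a constant number of scalar ghosts suffices [13].

Section 2 defines invariant proofs and applies the universal ghost to the parachute. Section 3 extracts an ungrazed invariant from any invariant proof. Sections 4 and 5 prepare the converse: the former uses nominals to control the beginning of a run, and the latter builds a barrier for the rest. Section 6 proves the main theorems, and Section 7 discusses related work.

## 2 Background: Invariant Proofs in Differential Dynamic Logic

Terms are those of [3]:
$$\theta ::= x \mid q \mid \theta_1+\theta_2 \mid \theta_1-\theta_2\mid \theta_1\cdot\theta_2 \mid \theta_1/\theta_2 \mid \theta^q \qquad (q\in\mathbb Q).$$
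A term is *rational* if its exponents are integers. It is *regular* at a state if its denominators and the bases of its negative powers are nonzero there, and the bases of its fractional powers are positive. On the open set where a term is regular, it is analytic and semialgebraic. Algebraic and semialgebraic sets are defined over $\mathbb Q$ unless we say otherwise. We identify arithmetic formulas with the sets they define.

A *safety property* is a formula
$$\Gamma\to[\{x'=f(x)\ \&\ Q\}]\,P \tag{1}$$
with $\Gamma,Q,P\subseteq\mathbb R^n$ semialgebraic and $f$ a vector of polynomials over $\mathbb Q$ of degree at most $d$. The vector $x$ lists all variables, with $f_i=0$ for parameters and for values remembered from earlier states. A *run* is a solution $\gamma:[0,T]\to Q$, and (1) says that runs from $\Gamma$ end in $P$. No run starts outside $Q$, so we assume $\Gamma\subseteq Q$. We write $\theta'$ for the Lie derivative of $\theta$ along the current ODE.

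**Definition 2.1 (Invariant Proofs).** An *invariant proof* of (1) covers $\Gamma$ by finitely many semialgebraic subsets and gives a *branch* for each. A branch maintains an ODE, initially $x'=f(x)$, and a *context* $\Delta$, initially $Q$. It consists of the following steps in any order.

- **constant** adds a fresh variable $c$ with $c'=0$. Its initial value is a semialgebraic function of the initial state. If this function is a term $\theta$ regular on the initial states, $c$ is the *nominal* $\mathit{init}(\theta)$.
- **Ghost** adds a fresh scalar variable $y$ with $y'=ay+b$, where $a,b$ are terms in the earlier variables that are regular on $\Delta$. Its initial value is a semialgebraic function of the initial state.
- **inv** replaces $\Delta$ by $\Delta\wedge\psi$, where $\psi$ holds initially and is built with $\wedge,\vee$ from atoms $\theta\ge0$ and $\theta>0$. Each such $\theta$ must be regular and satisfy $\theta'\ge0$ on $\Delta$.

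The branch ends with **finally**, which checks that $\Delta$ implies $P$. The proof *uses $k$ ghosts* if no branch has more than $k$ Ghost steps.

This is the ODE invariant fragment of Kaisar, with case distinctions and arbitrary discrete ghosts. Equations and disequations are combinations of the permitted atoms. Any arithmetic fact about constants that holds initially can be added by **inv**, and we do so silently.

A differential cut justified by an invariant proof of its own can be inlined, as in the linear-normal form of [3]. Its ghosts then count toward the total. We do not consider the **solve** rule or cuts with nested modalities.

**Lemma 2.2 (Lifting).** *Let $z$ lie in the final context $\Delta$ of a branch. Every run from the $x$-component of $z$ lifts to a solution of the final ODE that starts at $z$ and stays in $\Delta$.*

*Proof.* By induction on the steps. The coefficients of a ghost are continuous along the solution constructed so far, so its linear equation is solvable on the same interval. The terms in the atoms of an **inv** step are nondecreasing along that solution, so $\psi$ stays true. ∎

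### 2.1 A Structured Proof with the Universal Ghost

Put $w=1+|x|^2$. The *universal ghost* is $y'=w^dy$, started at $y=1$.

In the parachute example of [3], an open chute gives $v'=rv^2-g$ with $g,r>0$. One must show that $e=v+\sqrt{g/r}$ stays positive. Here $d=3$.

1. **Ghost** $y'=w^3y$.
2. **inv** $g>0\wedge r>0$.
3. **inv** $e^2y^2>0$, because $e'=(rv-\sqrt{gr})\,e$ and $|rv-\sqrt{gr}|\le w$.
4. **inv** $e/\sqrt{e^2}>0$. The term is regular by step 3, and its derivative is zero.
5. **finally** $e>0$.

The ghost only has to outgrow the decay of $e$. The square root then recovers the sign. The general case is harder because a run can cross the zero sets of the polynomials defining an invariant, and because safety can depend on where the run leaves $Q$.

### 2.2 Geometric Preliminaries

**Rescaled time.** Write $D\theta=\theta'/w^d$, and let $\varphi_u$ be the flow of $f/w^d$. Up to parametrization, runs are the segments of $\varphi$ that lie in $Q$. In the chart $x/|x|^2$, the field $f/w^d$ extends analytically over the origin, so $\varphi$ comes from an analytic flow on the sphere. It is therefore complete, and globally subanalytic for $|u|\le1$.

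Let $\mathcal R=\mathbb Q[1/w,x_1/w,\dots,x_n/w]$. Its elements are bounded. It contains each $Dx_i$ and is closed under partial derivatives, hence under $D$. Every polynomial has the same sign as an element of $\mathcal R$, and conversely.

**Ranks.** Since $\mathcal R$ is Noetherian, every $p\in\mathcal R$ satisfies, for all large $N$,
$$D^Np=\sum_{j<N}g_jD^jp\qquad(g_j\in\mathcal R). \tag{2}$$
Thus $J_p=\sum_{j<N}(D^jp)^2$ satisfies $|DJ_p|\le CJ_p$ for a constant $C$. If $J_p(x)=0$, then $p$ vanishes on the orbit of $x$. Otherwise $J_p$ is positive on the orbit and $p$ vanishes only at isolated times. The same holds in $\mathcal R[1/\kappa]$, where $\kappa\ge2$ is a variable with $D\kappa=0$.

We use three standard facts.

**(F1) Generic points.**

(a) If $V$ is the smallest algebraic set containing a point $\xi$, then every semialgebraic set containing $\xi$ contains a neighborhood of $\xi$ in $V$. Indeed, each polynomial over $\mathbb Q$ vanishes on $V$ or is nonzero at $\xi$.

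(b) Every semialgebraic set $Z$ contains finitely many *test points* such that any algebraic set containing them contains $Z$. To see this, decompose $Z$ into connected analytic cells. By Baire's theorem, each cell has a point outside the countably many algebraic sets that do not contain the cell.

**(F2) Polynomial bounds.** Let $\omega\ge2$ and $G$ be continuous globally subanalytic functions on the same set, and let $\omega$ have compact sublevel sets. Then $|G|\le\omega^a$ for some integer $a$. This holds because $r\mapsto\max_{\omega\le r}|G|$ is globally subanalytic and hence polynomially bounded [6].

**(F3) Mostowski's functions** [8; 2, §2.7]. For every closed semialgebraic $E\subseteq\mathbb R^n$ there is a term $h$ that is continuous on $\mathbb R^n$, zero on $E$, and regular and positive off $E$. Its only fractional powers are square roots.

We recall the construction to show that its coefficients are rational. By the finiteness theorem over $\mathbb Q$ [5], $E$ is a finite union of sets $F=\{q=0,\,p_1\ge0,\dots,p_k\ge0\}$. We multiply terms $h_F$ that vanish on $F$ and are regular and positive off $E$. For $k=0$ take $h_F=q^2$.

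For $k>0$, let $h_0$ be the product of the terms for the sets $F\cap\{p_i=0\}$. By the Łojasiewicz inequality [2, §2.6], some $\eta=h_0^{2j}/(Cw^{j'})$ satisfies $k\eta\le\sum_i\max(-p_i,0)$ on the closure of $\{q=0\}\setminus F$. Then
$$\chi=\sum_i\Big(\sqrt{p_i^2+\eta^2}-p_i\Big)-k\eta$$
is nonpositive on $F$ and positive on $\{q=0\}\setminus F$. Take $h_F=\sqrt{\chi^2+q^2}+\chi$.

## 3 Ghosts and Grazing

Let $V(x)$ be the smallest algebraic set containing the orbit of $x$. Its ideal is closed under Lie derivatives, so by analyticity $V(x)$ is a union of orbits. A polynomial that does not vanish on $V(x)$ vanishes on the orbit only at isolated times. This has two consequences. First, $V(x)$ is not a finite union of proper algebraic subsets. Second, at all but countably many times, the point $\xi$ of the orbit is *generic*: $V(x)$ is the smallest algebraic set containing $\xi$.

**Definition 3.1 (Grazing).** An *invariant* is a semialgebraic set $I\subseteq Q$ that no run leaves. It is *grazed at $x$* if $x$ ends a run of positive duration in $I$ and lies in the closure of $(Q\setminus I)\cap V(x)$. It is *ungrazed* if there is no such $x$.

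Grazing is caused by the boundary of the domain. If $Q$ is open, every invariant is ungrazed. Indeed, by (F1a), $I$ contains a neighborhood in $V(x)$ of a generic point of the run. The flow carries a small such neighborhood through $Q$ onto a neighborhood of $x$ in $V(x)$.

**Lemma 3.2 (Extraction).** *If (1) has an invariant proof, there is an ungrazed invariant $I$ with $\Gamma\subseteq I\subseteq P$.*

*Proof.* Finite unions of ungrazed invariants are ungrazed, so consider one branch. Let $I$ be the projection of its final context $\Delta$ to the variables $x$. Then $I$ contains the initial states of the branch, lies in $P$, and is invariant by Lemma 2.2.

Let $\gamma:[0,T]\to I$ be a run with $T>0$, and put $V=V(\gamma(T))$. By starting later, we may assume that $\xi=\gamma(0)$ is generic. Choose a semialgebraic section $\zeta:I\to\Delta$ of the projection. Decompose $I\cap V$ into connected analytic semialgebraic cells on which $\zeta$ is analytic. By (F1a), the cell $U$ containing $\xi$ is a neighborhood of $\xi$ in $V$.

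The final ODE and all atoms are regular on an open set containing $\Delta$. The solution from $\zeta(\xi)$ stays in $\Delta$ until time $T$. For $x\in U$ near $\xi$, the solution from $\zeta(x)$ therefore stays in that open set until time $T$. We claim that the term $\theta$ of each atom is at least as large at its end as at its start.

**Case** $\theta$ increases along the solution from $\zeta(\xi)$: The claim holds near $\xi$ by continuity.

**Case** $\theta$ is constant along that solution: Every iterated Lie derivative $\theta^{(j)}$, $j\ge1$, vanishes at $\zeta(\xi)$. By (F1a), $\theta^{(j)}\circ\zeta$ vanishes near $\xi$ in $U$, and by analyticity it vanishes on all of $U$. Hence $\theta$ is constant along the solution from $\zeta(x)$.

All **inv** formulas thus hold at the ends of these solutions. If the $x$-component of such an endpoint lies in $Q$, it lies in $I$. These components fill a neighborhood of $\gamma(T)$ in $V$, because the flow is a local homeomorphism of $V$. So $I$ is not grazed at $\gamma(T)$. ∎

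The same proof applies to vectors of ghosts that follow a linear system.

From here through Lemma 6.1, fix an ungrazed invariant $I\supseteq\Gamma$. Fix also a finite set $\mathcal F\subset\mathcal R$ whose signs determine membership in $I$ and in $Q$, and an $N$ for which (2) holds for all $p\in\mathcal F$.

**Lemma 3.3 (Stratification).** *$\mathbb R^n$ is a finite union of* strata *$M=V\setminus W$, where $V$ and $W$ are algebraic unions of orbits, such that:*

- **(M1)** *each $p\in\mathcal F$ vanishes on $M$ or satisfies $J_p>0$ on $M$;*
- **(M2)** *no run of positive duration in $I\cap M$ ends in the closure of $(Q\setminus I)\cap M$.*

*Proof.* By Noetherian induction, we decompose every algebraic union of orbits $V$. If $\xi_i$ are test points of $V$, then $V=\bigcup_iV(\xi_i)$. If each $V(\xi_i)$ is a proper subset, we apply the induction hypothesis. Otherwise $V$ is not a finite union of proper algebraic subsets.

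Let $Z$ be the set of points in the closure of $(Q\setminus I)\cap V$ that end a run of positive duration in $I$. The sign of $p\in\mathcal F$ immediately before a point is determined by the signs of $D^jp$, $j<N$, at that point. So $Z$ is semialgebraic. Let $\zeta_i$ be its test points. Since $I$ is ungrazed, each $V(\zeta_i)$ is a proper subset of $V$.

Let $W$ be the union of the $V(\zeta_i)$ and of the sets $V\cap\{J_p=0\}$ for those $p\in\mathcal F$ that do not vanish on $V$. Then $Z\subseteq W\subsetneq V$, so $V\setminus W$ is a stratum. The induction hypothesis decomposes $W$. ∎

## 4 Gauges and Nominals

We need only one property of the universal ghost.

**Definition 4.1 (Gauges).** A term $s$ is a *gauge* in a branch if it is initially zero and, for some integer $L\ge1$, the context implies that $s$ is regular and
$$s\ge0,\qquad (1+s)/L\le Ds\le L(1+s).$$

**Examples.** For the universal ghost, $s=y^2-1$ satisfies $Ds=2y^2=2(1+s)$. It is a gauge after the step **inv** $s\ge0$. If $Q$ is bounded and the ODE contains $t'=1$, then $s=t-\mathit{init}(t)$ is a gauge after the same step. In that case $Ds=w^{-d}$, and both $s$ and $w$ are bounded on the context.

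Assume that a gauge is available. When we *split*, we distinguish finitely many semialgebraic cases for the initial state and discard the empty ones. Such splits can always be moved to the start of the proof.

**Lemma 4.2 (Algebraic Facts).** *Let $p\in\mathcal R$, or $p\in\mathcal R[1/\kappa]$ for a constant $\kappa\ge2$. If $J_p=0$ in all initial states, or $J_p>0$ in all initial states, then nominals and* **inv** *steps add this fact to the context.*

*Proof.* For an integer $k\ge CL$, both $J_p(1+s)^{-k}\le\mathit{init}(J_p)$ and $J_p(1+s)^k\ge\mathit{init}(J_p)$ are valid **inv** steps. ∎

A run may start on the boundary of $I$, where it has no margin. Historical reference covers this first phase.

**Lemma 4.3 (Start-up).** *Let $\kappa_0\ge2$. After a split, there are a nominal $\kappa\ge\kappa_0$ and* **inv** *steps with nominals after which the context implies:*

- **(U1)** *if $\kappa s\le2$, then $x\in I$;*
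- **(U2)** *if $1/2\le\kappa s\le2$, then $\varphi_{-u}x\in I$ for $0\le u\le\kappa^{-N-1}$.*

*Proof.* For a large constant $C$, add $-Cs\le x_i-\mathit{init}(x_i)\le Cs$. This gives (U1) when $s=0$.

Split so that the initial signs of $D^jp$ are fixed for all $p\in\mathcal F$ and $j<N$. If these signs are all zero for $p$, add $J_p=0$ by Lemma 4.2. Otherwise let $j$ be the first index with a nonzero sign. Replacing $p$ by $-p$ if necessary, assume that $c_p=\mathit{init}(D^jp)$ is positive. For $i=0,\dots,j$ we successively add
$$D^{j-i}p\ \ge\ r_i\,c_p\,s^i-R_i\,s^{i+1}, \tag{3}$$
where $r_0=1$, $r_i=r_{i-1}/(iL)$, and the $R_i$ are large integers.

Each inequality holds initially with equality. For $i=0$, the derivative condition holds because $D^{j+1}p$ is bounded and $Ds\ge1/L$. For $i\ge1$, apply $D$ to the difference of the two sides and use the preceding inequality. The result is at least
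$$r_{i-1}c_ps^{i-1}-R_{i-1}s^i-r_{i-1}c_ps^{i-1}(1+s)+R_is^i/L
= s^i\,(R_i/L-R_{i-1}-r_{i-1}c_p).$$
This is nonnegative for large $R_i$, because $c_p$ is bounded.

Put $\kappa=\kappa_*(1+\sum_p1/c_p)$ for a large integer $\kappa_*\ge\kappa_0$. If $0<\kappa s\le2$, then (3) with $i=j$ gives
$$p\ge s^j(r_j\kappa_*-2R_j)/\kappa\ge s^j/\kappa>0.$$
So $\mathcal F$ has the same signs at $x$ as it has on the orbit of $\mathit{init}(x)$ at small positive times. Since $x\in Q$, that orbit begins with a run of positive duration, which stays in $I$. These signs therefore imply membership in $I$, proving (U1).

If also $\kappa s\ge1/2$, then $p\ge(2\kappa)^{-N}$. As $Dp$ is bounded and $\kappa_*$ is large, the signs persist for time $\kappa^{-N-1}$ in either direction. This proves (U2). ∎

## 5 Margins and Barriers

After start-up, the recent past of a reachable state lies in $I$. We turn this historical fact first into a semialgebraic condition on the present state, and then into a term. The *window* of length $\delta$ at $x$ is the segment $\varphi_{[-\delta,0]}x$.

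Assume that $Q$ is locally closed, which means that $E=\overline Q\setminus Q$ is closed. Fix a stratum $M=V\setminus W$ that meets $I$, and put
$$A=I\cap M,\qquad B=(Q\setminus I)\cap M,\qquad\Omega=M\setminus E.$$
Choose $p_V,p_W\in\mathcal R$ with zero sets $V,W$. These are unions of orbits, so $J_{p_V},J_{p_W}$ have the same zero sets. With $h$ from (F3), define on $\Omega\times[2,\infty)$ the regular term
$$\omega(x,\kappa)=\kappa+|x|^2+1/J_{p_W}+1/h.$$
Its sublevel sets are compact. By (F2), $|D\omega|\le\omega^a$ for an integer $a\ge N+1$. Put $\tau=\omega^{-2a}$. We usually omit the argument $\kappa$.

**Lemma 5.1 (Margin).** *There are integers $\ell,\kappa_0$ and a semialgebraic set $S$ of pairs $(x,\kappa)$ with the following properties. For $x\in Q\cap M$ and $\kappa\ge\kappa_0$, every window at $x$ of length at most $\omega(x)^{-\ell-2}$ satisfies:*

- **(S1)** *if it meets $S$, then $x\in A$;*
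- **(S2)** *once it is in $S$, it remains in $S$;*
- **(S3)** *it is contained in $S$ if $\varphi_{-u}x\in A$ for $0\le u\le2\tau(x)$.*

*Proof.* Asymptotic notation refers to $\kappa\to\infty$ and is uniform in $x$. For large $\kappa$ and $|u|\le3\tau(x)$, the bound on $D\omega$ and compactness of sublevel sets show that $\varphi_ux$ stays in $\Omega$ and that $\omega$ changes by at most $1$. We restrict $\kappa$ to a closed half-line on which this holds. Define
$$G(x)=\max_{0\le u\le\tau(x)}\operatorname{dist}(\varphi_{-u}x,A).$$

We claim that $G>0$ on the closure of $B$ in $\Omega$. Suppose $G(x)=0$. Then the segment lies in $\overline A\cap\Omega\subseteq Q$. By (M1), at all but finitely many times the signs of $\mathcal F$ are constant on a neighborhood in $M$ of the point of the segment. At those times the point, being a limit of points of $A$, belongs to $A$. By invariance, $x$ ends a run of positive duration in $A$. The claim now follows from (M2).

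Applying (F2) to $1/G$ gives an integer $\ell\ge2a$ with $G\ge\omega^{-\ell}$ on $B$. Put $\varepsilon=\omega^{-\ell-1}$ and
$$\mathcal T(x,u)=\sum_{j=0}^{\ell}\frac{(-u)^j}{j!}D^jx.$$
Let $S$ consist of the pairs $(x,\kappa)$ with $x\in\Omega$ and
$$\operatorname{dist}(\mathcal T(x,u),A)\le\varepsilon(x)\,\big(1+u/\tau(x)\big)\quad\text{for all }u\in[0,\tau(x)]. \tag{4}$$
This set is semialgebraic.

We have $|D\tau|=o(1)$, $|D\varepsilon|=o(\varepsilon/\tau)$ and $\tau^\ell\le\varepsilon$. Since $D^{\ell+1}x$ is bounded, Taylor's theorem gives $\mathcal T(x,u)=\varphi_{-u}x+o(\varepsilon)$ for $0\le u\le2\tau$. The window has length $o(\tau)$. Its length and diameter are also $o(\varepsilon)$, because $Dx$ is bounded.

(S3) For $x_1$ in the window and $0\le u\le\tau(x_1)$, the hypothesis gives $\varphi_{-u}x_1\in A$. So the left side of (4) is $o(\varepsilon)$.

(S1) Let $x_1\in S$ lie in the window. For $0\le u\le\tau(x)$, the point $\varphi_{-u}x$ is within $o(\varepsilon)$ of $\mathcal T(x_1,\min(u,\tau(x_1)))$. Hence $G(x)\le(2+o(1))\varepsilon<\omega^{-\ell}$. So $x\notin B$, that is, $x\in A$.

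(S2) Let $x_1\in S$ and $x_2=\varphi_rx_1$, $r>0$, lie in the window, and let $0\le u\le\tau(x_2)$. We verify the inequality in (4) at $(x_2,u)$.

**Case** $u\le r$: The point $\mathcal T(x_2,u)$ is within $o(\varepsilon)$ of $x$, and $x\in A$ by (S1).

**Case** $u>r$: Since $|D\tau|\le1$, we have $u-r\le\tau(x_1)$, so the inequality holds at $(x_1,u-r)$. Follow the path $v\mapsto(\varphi_vx_1,\,u-r+v)$ for $0\le v\le r$. The derivative of $\mathcal T$ along it telescopes to
$$(-1)^\ell(u-r+v)^\ell D^{\ell+1}x/\ell!=O(\varepsilon).$$
The right side of (4) has derivative $(1+o(1))\,\varepsilon/\tau$, which is larger for large $\kappa$. Since distance to $A$ is $1$-Lipschitz, the inequality persists to $(x_2,u)$. ∎

Property (S2) holds even if the window leaves $Q$. We can therefore ignore the domain in the next lemma, which measures how much of a window lies in $S$.

**Lemma 5.2 (Barrier).** *Let $Y\subseteq\mathbb R^n\times[2,\infty)$ be a union of orbits. Suppose that membership in $S$ is determined on $Y$ by the signs of $p_1,\dots,p_m\in\mathcal R[1/\kappa]$, and that all $J_{p_i}>0$ on $Y$. Then there are $\delta,C>0$ such that for every term $\rho$ there is a term $b$ with the following properties.*

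*At each point of $Y$ where $\rho$ is regular, $\rho\ge1/\delta$ and $|D\rho|\le\delta\rho^2$, the term $b$ is regular and $|Db|\le C\rho$. For the window of length $1/\rho$ at that point:*

- **(B1)** *$b\le1/4$ if the window is disjoint from $S$, and $b\ge3/4$ if it is contained in $S$;*
- **(B2)** *if the window satisfies (S2) and $|b-1/2|\le1/4$, then $Db\ge\rho/8$.*

*Proof.* Choose $N'$ such that (2) holds with $N=N'$ for all $p_i$. We first solve the problem for polynomials in one variable $v$.

Let $\Sigma$ be the compact manifold of tuples $e=(e_1,\dots,e_m)$ of real polynomials of degree less than $N'$ whose coefficient vectors have Euclidean norm $1$. Translation $v\mapsto v+r$ followed by normalization is a smooth flow $\Theta_r$ on $\Sigma$. Call its vector field $X$.

Let $\chi(e,v)$ be $1$ if the signs of the $e_i(v)$ satisfy the sign condition for $S$, and $0$ otherwise. Let $K(v)=30v^2(1+v)^2$ on $[-1,0]$ and $K=0$ elsewhere. This is a $C^1$ probability density. Put
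$$\mu(e)=\int K(v)\chi(e,v)\,dv,\qquad \nu(e)=-\int \frac{dK}{dv}(v)\,\chi(e,v)\,dv.$$
Both functions are continuous by dominated convergence, since each $e_i$ has finitely many zeros. Also $\mu(\Theta_re)=\int K(v-r)\chi(e,v)\,dv$, so $\nu$ is the derivative of $\mu$ along $X$.

There is a polynomial $\Phi$ over $\mathbb Q$ in the coefficients of $e$ with
$$|\Phi-\mu|<1/16,\qquad|X\Phi-\nu|<1/16\qquad\text{on }\Sigma.$$
To construct it, choose $r$ so small that averaging along $\Theta_{[0,r]}$ changes $\mu$ and $\nu$ very little. Choose a smooth $\mu_0$ for which $\sup|\mu_0-\mu|/r$ is very small. The average of $\mu_0$ is smooth and close to $\mu$. Its derivative along $X$ is $(\mu_0\circ\Theta_r-\mu_0)/r$, which is close to $\nu$. Now approximate this average in the $C^1$ norm by a polynomial.

Return to the ODE and define
$$\pi_i(v)=\sum_{j<N'}\frac{D^jp_i}{j!\,\rho^j}\,v^j,\qquad e_i=\pi_i/\|\pi_i\|,\qquad b=\Phi(e).$$
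The norms are square roots, and they are regular because $J_{p_i}>0$. From (2) and the assumptions on $\rho$, we get $D\pi_i/\rho=d\pi_i/dv+O(\delta\|\pi_i\|)$. Hence
$$Db/\rho=(X\Phi)(e)+O(\delta),$$
which gives the bound on $|Db|$.

Now freeze $\rho$ at its value at $x$. By (2), the function $v\mapsto p_i(\varphi_{v/\rho}x)$ solves a linear equation of order $N'$ whose lower coefficients are $O(\delta)$. Its Taylor polynomial is $\pi_i$. By Gronwall's inequality,
$$p_i(\varphi_{v/\rho}x)/\|\pi_i\|=e_i(v)+O(\delta)\qquad(-1\le v\le0).$$
The set of $v\in[-1,0]$ where some $|e_i(v)|$ is at most this error has measure tending to $0$ with $\delta$, uniformly on the compact set $\Sigma$. Outside that set, $\chi(e,v)$ is the indicator of $\varphi_{v/\rho}x\in S$. Let $\hat\mu,\hat\nu$ be the integrals above with this indicator in place of $\chi$. For small $\delta$,
$$|b-\hat\mu|\le1/8,\qquad|Db/\rho-\hat\nu|\le1/8.$$
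This gives (B1).

In (B2), the window enters $S$ at one time $v_*$, so $\hat\mu=\int_{v_*}^0K\in[1/8,7/8]$ and $\hat\nu=K(v_*)$. The density $K$ increases on the first half of $[-1,0]$ and decreases on the second. Hence $K(v_*)\ge2\min(\hat\mu,1-\hat\mu)\ge1/4$, and $Db\ge\rho/8$. ∎

## 6 Metatheory

### 6.1 Universality

**Lemma 6.1 (Sufficiency of Gauges).** *Let $Q$ be locally closed, and let $I$ be an ungrazed invariant with $\Gamma\subseteq I\subseteq P$. Any branch with a gauge can be completed using only splits, nominals and* **inv** *steps.*

*Proof.* Split according to the stratum $M$ of the initial state, and add $x\in M$ by applying Lemma 4.2 to $p_V$ and $p_W$. Take $\omega,a,\ell,\kappa_0,S$ from Section 5. Apply Lemma 4.3 to obtain the nominal $\kappa$.

Describe $S$ by the signs of finitely many $p\in\mathcal R[1/\kappa]$. Split according to which $J_p$ vanish initially, and add these facts by Lemma 4.2. They define a union of orbits $Y$. Lemma 5.2 applies to $Y$ and the $p$ with $J_p>0$.

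Let $\rho=\omega^k$ with $k\ge\ell+2$. Then $\rho\ge2^k$ and $|D\rho|/\rho^2\le k\,2^{a-k-1}$. Choose $k$ so large that the hypotheses of Lemma 5.2 hold and $L+|D\rho|/\rho\le\rho/2$. Let $b$ be the resulting term, and put
$$\beta_1=\kappa s-1,\qquad\beta_2=1/2-b.$$
The context implies three facts.

1. If $\beta_1<0$ or $\beta_2<0$, then $x\in I$. This follows from (U1), or from (B1) and (S1).
2. If $|\beta_1|\le1/4$, then $\beta_2\le-1/4$. This follows from (U2), (S3) and (B1), because $2\tau\le\kappa^{-N-1}$.
3. If $|\beta_2|\le1/4$, then $D\beta_2\le-\rho/8$. This follows from (S2) and (B2).

It remains to prove $\beta_1<0\vee\beta_2<0$. Let
$$\sigma(v)=\tfrac12\big(1+v/\sqrt{1+v^2}\big).$$
This function has values in $(0,1)$ and satisfies $\sigma(-v)\le v^{-2}$ for $v>0$. Its derivative $\dot\sigma$ satisfies $0<\dot\sigma(v)\le\min(1,|v|^{-3})$. For a large integer $\Lambda$, put
$$\lambda=\Lambda\rho(1+s),\qquad\sigma_i=\sigma(\lambda\beta_i),\qquad F=\sigma_1\sigma_2.$$
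Constants in the following estimates do not depend on $\Lambda$. We have $|D\lambda|/\lambda\le\rho/2$ and, since $\kappa\le\rho$, also $|D\beta_i|=O(\rho(1+s))$. We bound $DF=\sigma_2D\sigma_1+\sigma_1D\sigma_2$ using
$$D\sigma_i=\dot\sigma(\lambda\beta_i)\,\lambda\,(D\beta_i+\beta_iD\lambda/\lambda).$$

**Case** $|\beta_i|\ge1/4$: Then $|D\sigma_i|=O(\rho(1+s)/\lambda^2)$.

**Case** $|\beta_2|\le1/4$: Then $D\sigma_2\le0$ by fact 3.

**Case** $|\beta_1|\le1/4$: Then $s\le1$, so $|D\sigma_1|=O(\lambda\rho)$. By fact 2, $\sigma_2\le16/\lambda^2$. Hence $|\sigma_2D\sigma_1|=O(\rho/\lambda)$.

Altogether, $DF\le C/(\Lambda(1+s))$ for a constant $C$. On the other hand, $D\big(s/(1+s)\big)\ge1/(L(1+s))$. Initially $F\le\sigma(-\lambda)\le\Lambda^{-2}$. For large $\Lambda$,
$$\textbf{inv}\quad F\le\frac18+\frac{s}{8(1+s)}$$
is therefore a valid step. It gives $F<1/4$, so $\beta_1<0$ or $\beta_2<0$. By fact 1, **finally** applies. ∎

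**Theorem 6.2 (Universal Ghost).** *Let $f$ be polynomial of degree at most $d$, and let $\Gamma,Q,P$ be semialgebraic with $Q$ locally closed. With Kaisar's term language, the following are equivalent.*

- *(a) Property (1) has an invariant proof, with any number of ghosts and constants.*
- *(b) There is an ungrazed invariant $I$ with $\Gamma\subseteq I\subseteq P$.*
- *(c) Property (1) has an invariant proof whose constants are nominals, whose fractional powers are square roots, and whose only ghost is $y'=(1+|x|^2)^d\,y$, started at $1$.*

*If $Q$ is also bounded and the ODE contains a clock $t'=1$, the ghost in (c) can be omitted.*

*Proof.* Lemma 3.2 gives (a)⇒(b). For (b)⇒(c), apply Lemma 6.1 to the gauge $y^2-1$. In the bounded case, use the gauge $t-\mathit{init}(t)$ instead. The implication (c)⇒(a) is immediate. ∎

In a proof about a hybrid program, the theorem applies separately to each such ODE that is verified against arithmetic pre- and postconditions. Boundedness of $Q$ includes bounds on the parameters.

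### 6.2 Limits

Without boundedness, the last ghost cannot be removed.

**Proposition 6.3.** *The valid formula $x>0\to[\{x'=-x,\,t'=1\}]\,x>0$ has no invariant proof without ghosts.*

*Proof.* Take a branch containing the initial state $(x,t)=(1,0)$, and fix its constants at their values there. Let $Z\subseteq\mathbb R^2$ be the set where the term of every atom is regular and at least its initial value. By induction on the steps, $Z$ is closed, is contained in the context, and contains $(e^{-t},t)$ for all $t\ge0$. It is semialgebraic over $\mathbb R$ and avoids the line $x=0$. Thus $\operatorname{dist}((0,t),Z)$ is a positive semialgebraic function bounded by $e^{-t}$ for $t\ge0$. No such function exists. ∎

The universal ghost also inherits the limits of the ghosts that it replaces.

**Proposition 6.4.** *The formula*
$$u\le0\to[\{u'=1,\ v'=v\ \&\ u\,(v-1)^2\le0\}]\,u\le0$$
*is valid but has no invariant proof.*

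*Proof.* The domain is $\{u\le0\}\cup\{v=1\}$. A run entering $u>0$ would have $v=1$ on an interval, contradicting $v'=v$. So the formula is valid.

The only candidate for Lemma 3.2 is $I=\{u\le0\}$. The run $(u,e^u)$, $-1\le u\le0$, ends at $(0,1)$, which lies in the closure of $Q\setminus I$. Since the exponential function is transcendental, $V((0,1))=\mathbb R^2$. So $I$ is grazed. ∎

### 6.3 The Ghost Hierarchy

We now remove fractional powers. For parameters $a_1,\dots,a_m$, consider
$$\mathrm{Pos}_m\ \equiv\ \bigwedge_ix_i>0\to[\{x_1'=-a_1x_1,\dots,x_m'=-a_mx_m\}]\bigwedge_ix_i>0.$$
With square roots, steps 3 and 4 of Section 2.1 prove every conjunct using the same ghost. We show that with rational terms the conjuncts cannot share ghosts, even if ghosts depend on one another.

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. It is ordered by eventual sign. Its real closure is again a Hardy field, and so is its extension by any solution of $y'=ay+b$ with $a,b$ in the field [15].

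Fix a real closed Hardy field $H\supseteq\mathbb R$. Let $\mathrm v$ be its natural valuation, so that $\mathrm v(h)\ge0$ exactly when $h$ is bounded. All subfields below contain $\mathbb R$ and are closed under differentiation. Their residue field is $\mathbb R$. Algebraic extensions within $H$ are again such subfields. We write $\mathrm vK$ for the value group of $K$.

By l'Hôpital's rule, $\psi(\gamma)=\mathrm v(h'/h)$ depends only on $\gamma=\mathrm v(h)$ when $\gamma\ne0$. It satisfies $\psi(n\gamma)=\psi(\gamma)$ for integers $n\ne0$. If $\psi(\gamma_1)\ne\psi(\gamma_2)$, then $\psi(\gamma_1+\gamma_2)$ is their minimum. Put
$$\Psi_K=\psi(\mathrm vK\setminus\{0\}),\qquad \mathcal G_K=\mathrm vK\big/\big(2\,\mathrm vK+\langle\Psi_K\rangle\big).$$
The $\mathbb F_2$-vector space $\mathcal G_K$ will record the signs that differential induction cannot determine. For $K\subseteq K'$ we have:

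- **(P1)** If $\mathrm vK'/\mathrm vK$ is torsion, then $\Psi_{K'}=\Psi_K$.
- **(P2)** If $\mathrm vK'=\mathrm vK\oplus\mathbb Z\gamma$, then $\Psi_{K'}\setminus\Psi_K$ has at most one element.

For (P2), suppose that $\psi(\gamma_1)\ne\psi(\gamma_2)$ are both new. Some $n_1\gamma_1+n_2\gamma_2$ with $n_1n_2\neq0$ lies in $\mathrm vK$. Its $\psi$-value is one of the two new values, a contradiction.

We also use a consequence of Kaplansky's theory of immediate extensions in residue characteristic zero [1, §§3.2–3.3].

- **(P3)** If $K$ is henselian and $y\in H$, then either $\mathrm vK(y)=\mathrm vK$, or $y\notin K$ and some $c\in K$ maximizes $\mathrm v(y-c)$.

In the second case $\mathrm v(y-c)\notin\mathrm vK$. Otherwise $c$ could be improved, because $K$ contains the residue field.

**Lemma 6.5 (One Ghost, One Sign).** *Let $y\in H$ satisfy $y'=ay+b$ with $a,b\in K$. There is a subfield $K'\supseteq K(y)$ such that the kernel of $\mathcal G_K\to\mathcal G_{K'}$ has dimension at most one.*

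*Proof.* Replace $K$ by its henselization in $H$, which changes neither $\mathrm vK$ nor $\Psi_K$. If $\mathrm vK(y)=\mathrm vK$, take $K'=K(y)$. Otherwise (P3) gives $z=y-c$ with $\gamma=\mathrm v(z)\notin\mathrm vK$. It satisfies $z'=az+b_1$ for some $b_1\in K$.

**Case** $\gamma$ has infinite order modulo $\mathrm vK$: The monomials of a polynomial in $z$ have distinct values, so $\mathrm vK(z)=\mathrm vK\oplus\mathbb Z\gamma$. By (P2), the quotient acquires at most one new relation. Take $K'=K(z)$.

**Case** $\gamma$ has finite order $n$: Choose $e\in K$ with $z^n/e\to1$, and then $\mu\in H$ with $\mu^n=e$ and $z/\mu\to1$. The field $K_1=K(\mu)$ is henselian, with value group $\mathrm vK+\mathbb Z\gamma$. Since $\mathrm vK_1/\mathrm vK$ is cyclic, the kernel of $\mathrm vK/2\,\mathrm vK\to\mathrm vK_1/2\,\mathrm vK_1$ has dimension at most one. By (P1), the same holds for $\mathcal G_K\to\mathcal G_{K_1}$.

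It suffices to show that $\mathcal G_{K_1}\to\mathcal G_{K'}$ is an isomorphism for $K'=K_1(y)$. This is clear if $\mathrm vK'=\mathrm vK_1$. Otherwise (P3) gives $c_1\in K_1$ with $\mathrm v(y-c_1)\notin\mathrm vK_1$ and $\mathrm v(y-c_1)\ge\mathrm v(z-\mu)>\gamma$. So $\zeta=(y-c_1)/\mu$ tends to $0$.

Put $r=a-\mu'/\mu$, which lies in $K$ because $\mu'/\mu=e'/(ne)$. For some $b_2\in K_1$,
$$(z/\mu)'=r\,(z/\mu)+b_1/\mu,\qquad\zeta'=r\zeta+b_2/\mu.$$
In the first equation, the first summand is zero or has value in $\mathrm vK$. The second is zero or has value outside $\mathrm vK$. They cannot cancel, so $r=O((z/\mu)')$. As $z/\mu$ is eventually monotone and converges, $r$ is integrable at infinity.

By contrast, $\zeta'/\zeta$ is not integrable, because $\zeta\to0$. Thus $r=o(\zeta'/\zeta)$, and the second equation gives $\mathrm v(\zeta')=\mathrm v(b_2/\mu)\in\mathrm vK_1$. Consequently
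$$\psi(\mathrm v\zeta)\equiv-\mathrm v\zeta\not\equiv0\pmod{\mathrm vK_1}.$$
Since $\psi$ is unchanged by nonzero integer multiples, $\mathrm v\zeta$ has infinite order modulo $\mathrm vK_1$. Therefore
$$\mathrm vK'=\mathrm vK_1\oplus\mathbb Z\,\mathrm v\zeta=\mathrm vK_1\oplus\mathbb Z\,\psi(\mathrm v\zeta).$$
By (P2), the only new relation is $\psi(\mathrm v\zeta)=0$. It removes exactly the new summand. ∎

**Theorem 6.6 (Strict Hierarchy).** *For every $m\ge1$, $\mathrm{Pos}_m$ has an invariant proof with polynomial terms and $m$ ghosts. It has no invariant proof with rational terms and fewer than $m$ ghosts, regardless of the constants and nominals used.*

*Proof.* For the upper bound, introduce $y_i'=a_iy_i/2$, started at $1$, and use **inv** $x_iy_i^2>0$.

For the lower bound, suppose there is such a proof. Choose an initial state with all $x_i=1$ and with the $a_i$ linearly independent over $\mathbb Q$, and take a branch containing it. By Lemma 2.2, the run $x_i=e^{-a_it}$ lifts for all $t\ge0$. Let $z$ be the tuple of germs of all its variables, with the constants read as real numbers. These germs lie in a real closed Hardy field $H$.

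For $K_0=\mathbb R(x_1,\dots,x_m)$, the group $\mathrm vK_0$ is free on the $\mathrm v(x_i)$, and $\Psi_{K_0}=\{0\}$. So $\dim\mathcal G_{K_0}=m$. Applying Lemma 6.5 once per ghost gives a field $K$ containing $z$ such that $\mathcal G_{K_0}\to\mathcal G_K$ is nonzero. Hence there is a homomorphism $\chi:\mathrm vK\to\{\pm1\}$ that is trivial on $\Psi_K$ and has $\chi(\mathrm v(x_i))=-1$ for some $i$.

Reorder $K$ by the Baer–Krull construction:
$$h>^*0\iff\chi(\mathrm v(h))\,h>0\qquad(h\ne0).$$
This is a field ordering. It gives the old sign to all elements with value in $\Psi_K\cup\{0\}$, and it has $x_i<^*0$. Regard $z$ as a state over the real closure of $(K,<^*)$. By Tarski's transfer principle, all side conditions of the branch hold over that field.

We show by induction that $z$ satisfies every context of the branch. The first context is *true*. Consider the term $\theta$ of an atom in the next **inv** step. Since all terms are rational, $\theta(z)$ is the germ of $\theta$ along the lifted run, and $\theta'(z)$ is its derivative. Let $\theta_0\in\mathbb R$ be its initial value, and put $h=\theta(z)-\theta_0$. The induction hypothesis gives $h'\ge^*0$. Along the actual run, $h$ starts at zero and is nondecreasing, so there are three cases.

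**Case** $h=0$: Then $h\ge^*0$.

**Case** $h$ has a finite positive limit: Then $\mathrm v(h)=0$, so $h>^*0$.

**Case** $h\to\infty$: Then $h'/h$ is positive and has value in $\Psi_K$, so $h'/h>^*0$. Together with $h'\ge^*0$, this gives $h>^*0$.

In every case $\theta(z)\ge^*\theta_0$. Each atom that held initially thus holds at $z$, and so does the **inv** formula. Hence $z$ satisfies the final context. But $x_i<^*0$, which contradicts **finally**. ∎

## 7 Related Work

Nominal terms, the term language and the ODE proof steps studied here come from Kaisar [3]. Its later version extends historical reference to future and hypothetical states [4]. The completeness theorem of [3] compares Kaisar with a sequent calculus that has the same differential ghosts. Our concern is which of those ghosts are necessary.

Platzer [10] began the study of the relative power of differential invariants, cuts and ghosts, and showed that ghosts add power. Proposition 6.3 is a version of that separation in the presence of clocks, nominals and square roots. Theorem 6.6 separates every further level for polynomial and rational terms. We know of no earlier universal ghost or unbounded lower bound on the number of ghosts.

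The closest work is that of Platzer and Tan [13]. They prove all algebraic and analytic invariants with a constant number of scalar ghosts, constructed from the invariant. Lemma 4.2 adapts their use of sums of squares of Lie derivatives. Rescaling time makes its cofactor a constant.

For semialgebraic invariants, which are decidable [7], their complete calculus adds existence, uniqueness and real induction axioms. Panja and Platzer [9] derive another complete rule from those axioms. These calculi prove the formula of Proposition 6.4, so they are strictly stronger than invariant proofs on closed domains.

Platzer and Qian [12] prove completeness for robust safety over bounded time. They combine Taylor bounds and a subanalytic Łojasiewicz inequality near time zero with a separate argument for later times. Sections 4 and 5 share that division and those tools, but assume neither bounded time nor robustness and use only invariant proofs. Converse barrier theorems such as Ratschan's [14] obtain barriers from robust safety. The averaging along a flow in Lemma 5.2 is a standard device of converse Lyapunov theory.

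That square roots can separate sets which polynomials cannot is Mostowski's insight [8]. The map $\psi$ of Section 6.3 belongs to Rosenlicht's theory of asymptotic couples; see [1].

## 8 Conclusion

For invariant proofs about polynomial ODEs with locally closed domains, a language with nominals, division and square roots can supply all ghost state itself. One fixed differential ghost proves everything that arbitrary ghosts prove, namely the properties with an ungrazed invariant. On bounded domains, a clock in the model takes its place. With rational terms alone, no bound on the total number of scalar ghosts suffices.

These results concern provability. The invariants built in Section 5 can be large, and a tailored ghost may give a much shorter proof. The size of that gap remains open. So does the hierarchy for rational terms when ghosts are vector-valued, or when only the ghosts in scope at one time are counted.
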